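# A SHORT CONVERGENCE PROOF FOR ASYNCHRONOUS SUCCESSIVE OVERRELAXATION FOR THE SYMMETRIC POSITIVE SEMIDEFINITE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of Thompson's convergence theorem for the asynchronous successive overrelaxation (ASOR) algorithm. For a symmetric positive semidefinite linear complementarity problem, and under the usual bound on the relaxation parameters, the theorem says that ASOR either stops at a solution or generates a sequence whose accumulation points are all solutions. The proof compares each iteration with one continuous function, the average objective value after a single sweep on each processor. The search directions are never estimated, so the positive sweep counts may vary with the processor and the iteration and need not be bounded.

**Key Words:** Linear complementarity problem, SOR, parallel algorithms, convergence, convexity

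**Abbreviated Title:** A Short Convergence Proof for ASOR

## 1. INTRODUCTION

Given a symmetric matrix $M\in\mathbb R^{n\times n}$ and a vector $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $z$ such that

$$z\ge 0,\qquad Mz+q\ge 0,\qquad z(Mz+q)=0 .$$

Serial successive overrelaxation (SOR) visits the components in turn and makes the replacement

$$z_l\leftarrow\big(z_l-\omega E_{ll}(M_lz+q_l)\big)_+ ,$$

where $\omega>0$ and $E$ is a positive diagonal matrix. Its progress is measured by

$$f(z):=\tfrac12 zMz+qz .$$

The descent properties of this iteration go back to [Cryer71] and [Mangasarian77]. Mangasarian and De Leone, [Mangasarian & De Leone86], divide the components among processors, let each processor make one sweep, and finish with a line search. Thompson's ASOR algorithm, [Thompson87], allows several sweeps before the line search. Her main result, Theorem 4.1 of that report, covers symmetric positive semidefinite $M$ under conditions that imply $\omega E_{ll}M_{ll}<2$ for all $l$. It states that ASOR terminates at a solution or has only solutions as accumulation points.

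Her proof treats ASOR as a feasible direction method, so it must bound the directions and pass to their limit. We work with function values instead. With $p$ processors, the stepsize $1/p$ yields the average of the processors' points. By convexity, the line search therefore does at least as well as the average of their objective values. Extra sweeps can only lower those values, so only the first sweep needs to be examined, and that sweep is a continuous map.

The ingredients are known. The closest earlier argument that we know is in [Mangasarian95], for unconstrained minimization. There each processor takes one or many steps, and for a convex objective the results are merged by a convex combination. For related ways of combining parallel steps see [Ferris & Mangasarian94] and, for the symmetric LCP, [Machida, Fukushima & Ibaraki95]. The averaging inequality is also standard for subspace correction methods, as in Section 2.4 of [Park27]. Comparing an algorithm with a continuous descent map is an idea from [Zangwill69] and [Meyer76]. Our contribution is to combine these ideas into a direct proof of Thompson's theorem that relies on no cited result.

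Section 2 describes a sweep, and Section 3 derives an optimality condition from it. Section 4 states the algorithm and proves the theorem. Section 5 compares the proof with earlier ones.

Our notation follows [Thompson87]. We write $xy$ for the scalar product, $x_+$ for the componentwise positive part, and $e_l$ for the $l$th unit vector. Row $l$ of $M$ is $M_l$. Index sets used as subscripts select subvectors and submatrices. For a map $S$, the $k$-fold composition is $S^k$.

## 2. THE PARALLEL SOR SWEEP

Put $a_l:=\omega E_{ll}>0$ and

$$r_l(z):=\min\{z_l,\ a_l(M_lz+q_l)\}.$$

Then $z$ solves the LCP if and only if $r_l(z)=0$ for every $l$. Since $(s-t)_+=s-\min\{s,t\}$, the SOR update of component $l$ is the map

$$T_l(z):=z-r_l(z)e_l .$$

It is continuous and sends the nonnegative orthant into itself.

Split $\{1,\dots,n\}$ into consecutive blocks $\mathcal I_1,\dots,\mathcal I_p$. A *sweep* $S_j$ of processor $j$ applies the maps $T_l$, $l\in\mathcal I_j$, in increasing order of $l$. Thus $S_j$ is also continuous, preserves nonnegativity, and changes only the components in $\mathcal I_j$.

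To match this with Thompson's matrix form, write $\mathcal I=\mathcal I_j$ and let $L_{\mathcal I\mathcal I}$ be the strictly lower triangular part of $M_{\mathcal I\mathcal I}$. Her inner iteration ((3.1) of [Thompson87], written out in the proof of Theorem 3.1 there) freezes the components outside $\mathcal I$ and passes from $x$ to $x'$ by

$$x'_{\mathcal I}=\Big(x_{\mathcal I}-\omega E_{\mathcal I\mathcal I}\big(M_{\mathcal I}x+q_{\mathcal I}+L_{\mathcal I\mathcal I}(x'_{\mathcal I}-x_{\mathcal I})\big)\Big)_+ .$$

In row $l$, the term containing $L_{\mathcal I\mathcal I}$ replaces the earlier components of the block by their new values. Hence $x'=S_j(x)$.

Our only condition on the parameters is $\omega E_{ll}M_{ll}<2$, that is,

$$\gamma_l:=\frac1{a_l}-\frac{M_{ll}}2>0,\qquad l=1,\dots,n. \tag{2.1}$$

Thompson assumes that, for each block, both

$$L_{\mathcal I\mathcal I}+(\omega E_{\mathcal I\mathcal I})^{-1}-\tfrac12M_{\mathcal I\mathcal I}\qquad\text{and}\qquad L_{\mathcal I\mathcal I}+(\omega E_{\mathcal I\mathcal I})^{-1}$$

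are positive definite. The diagonal entries of the first matrix are the numbers $\gamma_l$, so her assumptions imply (2.1).

## 3. AN OPTIMALITY CONDITION FOR ASOR

Define the continuous function

$$\varphi(z):=\frac1p\sum_{j=1}^p f(S_j(z)).$$

**Theorem 3.1.** *(Descent and Optimality) Let $M$ be symmetric, let (2.1) hold, and let $z\ge0$.*

*(a) $f(S_j(z))\le f(z)$ for every $j$, and hence $\varphi(z)\le f(z)$.*

*(b) If $f(z)\le\varphi(z)$, then $z$ solves the LCP.*

**Proof:**

Take $x\ge0$ and an index $l$, and write $r=r_l(x)$ and $w=M_lx+q_l$. Either $r=a_lw$ or $0\le r=x_l<a_lw$. In both cases $rw\ge r^2/a_l$, so

$$f(T_l(x))=f(x)-rw+\tfrac12M_{ll}r^2\le f(x)-\gamma_lr^2. \tag{3.1}$$

Thus every update either leaves the point unchanged or strictly lowers $f$. This proves (a).

If $f(z)\le\varphi(z)$, then (a) forces $f(S_j(z))=f(z)$ for every $j$, so no update in these sweeps moves the point. Each $T_l$ is therefore applied at $z$ itself and fixes it. Hence $r_l(z)=0$ for all $l$. ∎

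## 4. THE ASOR ALGORITHM AND ITS CONVERGENCE

**Algorithm 4.1** (ASOR, [Thompson87])

Start from $z^0\ge0$. Iteration $i=0,1,2,\dots$ has two parts.

**Direction Generation** Each processor $j$ chooses an integer $k_j\ge1$, which may depend on $i$, and computes $y^j:=S_j^{k_j}(z^i)$. Set

$$d^i:=\sum_{j=1}^p(y^j-z^i),$$

so that $z^i+d^i$ agrees with $y^j$ on the block $\mathcal I_j$. The algorithm terminates if $d^i=0$.

**Step Generation** Set $z^{i+1}:=z^i+\lambda^id^i$, where $\lambda^i$ minimizes $f(z^i+\lambda d^i)$ subject to $z^i+\lambda d^i\ge0$.

As in [Thompson87], the theorem concerns sequences that the algorithm generates, so these minima are taken to exist. It does not assert that there is an accumulation point.

**Theorem 4.1.** *(Convergence of ASOR) Let $M$ be symmetric and positive semidefinite, and let (2.1) hold. If Algorithm 4.1 terminates at $z^i$, then $z^i$ solves the LCP. If it does not terminate, then every accumulation point of $\{z^i\}$ solves the LCP.*

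**Proof:**

The point $z^i+d^i/p$ is the average of $y^1,\dots,y^p$, so it is nonnegative. The convexity of $f$, followed by Theorem 3.1(a) for the sweeps after the first, gives

$$f(z^i+d^i/p)\le\frac1p\sum_{j=1}^pf\big(S_j^{k_j}(z^i)\big)\le\varphi(z^i). \tag{4.1}$$

If $d^i=0$, this says $f(z^i)\le\varphi(z^i)$, and $z^i$ solves the LCP by Theorem 3.1(b).

Suppose the algorithm does not terminate, and let $\bar z\ge0$ be an accumulation point. The stepsize $1/p$ is feasible in the line search, so (4.1) gives $f(z^{i+1})\le\varphi(z^i)\le f(z^i)$. The values $f(z^i)$ therefore decrease to $f(\bar z)$, and

$$f(\bar z)\le f(z^{i+1})\le\varphi(z^i)\qquad\text{for all } i.$$

Letting $z^i\to\bar z$ along a subsequence yields $f(\bar z)\le\varphi(\bar z)$. By Theorem 3.1(b), $\bar z$ solves the LCP. ∎

The classical choice of parameters is included.

**Corollary 4.1.** *(Classical Parameters) Let $M$ be symmetric and positive semidefinite with positive diagonal. If $E_{ll}=1/M_{ll}$ for all $l$ and $0<\omega<2$, then the conclusions of Theorem 4.1 hold.*

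**Proof:**

Here $\omega E_{ll}M_{ll}=\omega<2$, which is (2.1). ∎

The proof of Theorem 4.1 uses the step rule only through $z^{i+1}\ge0$ and $f(z^{i+1})\le f(z^i+d^i/p)$. Any rule with these two properties will do, including the fixed stepsize $1/p$.

The inequality in (2.1) must be strict. With $n=1$, $M=1$, $q=-1$ and $a_1=2$, two sweeps take $\tfrac12$ to $\tfrac32$ and back. The algorithm then stops at $\tfrac12$, although the only solution is $1$.

## 5. COMPARISON WITH EARLIER PROOFS

The proof in [Thompson87] has four stages.

1. Fixed points of the multi-sweep map are shown to be solutions. This uses the convergence theorem of [Mangasarian77] and the optimality conditions of [Mangasarian & De Leone86].
2. The quantity $-\nabla f(z^i)d^i$ is bounded below, again with the help of [Mangasarian77].
3. The directions are shown to be bounded along a convergent subsequence, by a normalization argument and an induction on the number of sweeps.
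4. A limiting direction is extracted, and the line search inequality is passed to the limit.

In the present proof, the scalar inequality (3.1) replaces the cited theorems. The averaging inequality (4.1) settles the first stage by putting $d^i=0$, and it makes the second and third unnecessary. The only limit is taken in the functions $f$ and $\varphi$, which do not depend on the sweep counts. This is why those counts need no bound.

The proof also omits estimates used in later work on related methods. The framework of [Mangasarian95] measures each processor's progress by a forcing function of its partial gradient. To adapt it to ASOR one would need a corresponding bound in terms of a projected residual at $z^i$, although most updates are made at other points. Proofs for serial SOR, such as Proposition 2 of [Yalamanda & Singh26] for a strictly convex problem, sum the decreases, show that the increments vanish, and follow the intermediate points of a sweep to the limit. Neither step occurs here. From (3.1) we use only that an update which moves the point lowers $f$.
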